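# Large Tables Forget the Distances: Distance Dependent Chinese Restaurant Processes in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distance dependent Chinese restaurant process (ddCRP) can produce clusters that are both large and spatially localized. On a line it can. In two or more dimensions it cannot, whatever the decay function and scaling parameter. For $n$ customers on a $d$-dimensional grid, we show that the largest attainable spatial contrast of the tables has order $1$ for $d=1$, order $1/\log n$ for $d=2$, and order $n^{-(d-2)/(d+2)}$ for $d\ge3$. We then marginalize over all but finitely many customers. If $d\ge2$ and the tables hold a positive fraction of the customers, every limit is exchangeable and lies in an explicit one-parameter family. For a fixed positive decay function on a bounded space, the limit is the traditional CRP with scaling parameter $1/2$, regardless of the scaling parameter of the model. The main tool is a correlation inequality that holds for all symmetric distances.

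## 1 Introduction

Priors on partitions let a clustering model learn its number of clusters. When the data have locations, one also wants the prior to favor clusters that occupy regions of space. The ddCRP of Blei and Frazier (2011) offers a simple way to do this. Each customer links to one customer, with a preference for those nearby, and the connected components of the links are the tables.

The modeler controls the links through a decay function and a scaling parameter, but the object of interest is the partition. Short links quickly close a cycle, which keeps the tables small. Long links give larger tables, but scatter them. It is natural to expect some setting in between whose tables resemble the segments of an image, each covering a fair share of the picture and staying in one part of it.

In this paper we show that no such setting exists in two or more dimensions. We optimize over all decay functions and scaling parameters, allowing both to depend on the number of customers, and find the best attainable spatial contrast up to constant factors. The plane is the critical case, where the ddCRP falls short by exactly one logarithm.

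We also take up a question suggested by Blei and Frazier's discussion of marginal invariance. They observed that an unobserved customer can change the partition of the observed ones. We determine what happens when there are many unobserved customers. In two or more dimensions, if the tables are large, the distances disappear from the marginal. Adjacent pixels become no more likely to share a table than pixels at opposite corners.

Both results come from comparing two time scales. A chain of links behaves as a reversible random walk until it repeats a customer. Tables are large only if this takes about $\sqrt n$ steps. We prove that they are localized only if the walk has not mixed by then. These requirements are compatible only on a line.

**Related work.** Blei and Frazier (2011) characterized the decay functions that are marginally invariant over all distances, and proposed images as an application. Dahl (2008) introduced a closely related prior. Ghosh et al. (2011) explored the biases of the spatial ddCRP empirically and added a hierarchical layer to obtain more natural segments. Our results show that, for large regions, tuning the decay function cannot replace such a change to the model. We know of no earlier bounds on the localization of ddCRP tables.

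The links form a random mapping. For the uniform random mapping, Aldous (1985) showed that the component sizes have the Poisson–Dirichlet limit with parameter $1/2$. Jaworski (1984) allowed extra self-links, and Aldous, Miermont and Pitman (2004) allowed a common nonuniform link distribution. These models have no geometry. Our limit laws are those of the uniform mapping with extra self-links, described by line breaking as in Aldous (1991). What is new is that a spatial ddCRP with large tables has no others.

Several of our tools are borrowed. Second-moment estimates for intersections of Markov chains appear in Kim et al. (2010) and Peres et al. (2017). Cutting a walk into nearly independent blocks follows the work of Peres and Revelle (2004) on spanning trees. Our correlation inequality plays the role of the infrared bound of Fröhlich, Simon and Spencer (1976), although its proof is different.

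Section 2 treats general symmetric distances. Section 3 gives the sharp rates on a grid, and Section 4 identifies the marginal limits. The proofs are in the appendices.

## 2 Distance dependent CRPs with symmetric distances

Let $V$ be a set of $n\ge2$ customers with distances $d_{xy}=d_{yx}$. The decay function $f$ is finite, nonnegative and non-increasing, and the scaling parameter is $\alpha>0$. Put
$$w_{xy}=f(d_{xy})\ \ (x\ne y),\qquad w_{xx}=\alpha,\qquad W_x=\sum_y w_{xy},\qquad P(x,y)=\frac{w_{xy}}{W_x}.$$
The links $c_x\sim P(x,\cdot)$ are independent. Each table contains exactly one cycle of links, where a self-link counts as a cycle. Let $K(x,y)$ be the probability that $x$ and $y$ share a table.

**Size and contrast.** We summarize the prior by two numbers, with $T$ ranging over the tables:
$$M=\mathbb E\sum_T\Big(\frac{|T|}n\Big)^2,\qquad S=\max_\phi\ \mathbb E\sum_T\Big(\frac1n\sum_{x\in T}\phi(x)\Big)^2 .$$
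The maximum is over $\phi$ with $\sum_x\phi(x)=0$ and $\sum_x\phi(x)^2\le n$.

The *size* $M$ is the probability that two uniformly chosen customers share a table. The *contrast* $S$ is the largest value of the quadratic form $K/n$ on unit vectors orthogonal to the constants. For every region $A\subset V$,
$$\mathbb E\sum_T\Big(\frac{|T\cap A|}{n}-\frac{|T|}{n}\frac{|A|}{n}\Big)^2\le S .$$
Thus, if $S$ is small, every large table is likely to meet $A$ in nearly the proportion that a random set would.

**The link walk.** The Markov chain $X$ with transition matrix $P$ is reversible with respect to $\pi_x\propto W_x$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be its eigenvalues and $\gamma=1-\lambda_2$ its spectral gap. Define
$$U_t(x)=\sum_{k=1}^tP^k(x,x),\qquad u(t)=\max_xU_t(x),\qquad \tau=\min\{t\ge2: t\,u(t)\ge1\}.$$
We call the model *$R$-regular* if $W_x\le RW_y$ and $U_t(x)\le RU_t(y)$ for all $x,y$ and all $t\ge2$. In that case $\tau$ is the time scale on which the walk first repeats a customer. We write $\asymp$ for equality up to constant factors.

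**Theorem 1.** *(a) For any symmetric distances and any $h:V\to\mathbb R$, the function $\phi=h-Ph$ satisfies*
$$\mathbb E\sum_T\Big(\sum_{x\in T}\pi_x\phi(x)\Big)^2\le2\,(\max h-\min h)^2\sum_x\pi_x^2 .$$

*(b) In an $R$-regular model, the table of each customer has expected size $\asymp\tau^2$, and*
$$M\asymp\frac{\tau^2}n,\qquad S\le\frac Cn\min(\tau,\gamma^{-1})^2 .$$
*The constants depend only on $R$.*

Part (a) applies to any undirected network. If $|\phi|\le1$ and $\phi$ has $\pi$-mean zero, then $h=\sum_{k\ge0}P^k\phi$ is bounded by a constant times the mixing time. So when the $W_x$ are comparable and the walk mixes in $o(\sqrt n)$ steps, large tables spread evenly over the network.

## 3 Spatial distances

The *grid model* has $V=\{1,\dots,L\}^d$, $n=L^d$ and $d_{xy}=\|x-y\|$. The norm is any $\ell^p$ norm with $1\le p\le\infty$, which includes the Euclidean and Manhattan distances between pixels.

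**Theorem 2.** *In the grid model, with constants depending only on $d$,*
$$\sup_{f,\alpha}S\ \asymp\ \begin{cases}1&d=1,\\ 1/\log n&d=2,\\ n^{-(d-2)/(d+2)}&d\ge3.\end{cases}$$
*A window decay with $\alpha=1$ attains each of these orders.*

**Window decays.** The window $f(s)=1[s\le r]$ with $\alpha=1$ and $2d\le r\le L$ shows the mechanism. The following orders come from Theorem 1(b) and Eq. (11). The last column is the time the walk needs to cross the grid.

| Dimension | Expected table size | Least $r$ with $M\asymp1$ | $L^2/r^2$ at that $r$ |
|---|---|---|---|
| $d=1$ | $\min(n,\ r^{4/3})$ | $L^{3/4}$ | $\sqrt n$ |
| $d=2$ | $\min(n,\ r^4/\log^2r)$ | $\sqrt{L\log L}$ | $\sqrt n/\log n$ |
| $d\ge3$ | $\min(n,\ r^{2d})$ | $\sqrt L$ | $n^{1/d}$ |

In the plane, the tables become large while the window is still a vanishing fraction of the image. Yet a chain of $\sqrt n$ such links lasts for about $\log n$ crossing times. Theorem 2 says that heavy tails and mixtures of scales do not escape this.

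## 4 Marginalizing over many customers

We now observe $m$ customers and integrate out the rest. For $\kappa\ge0$ and $j\ge1$, let
$$\psi_j(t)=\kappa\,\frac{t^{2j-2}}{(2j-2)!!}+\frac{t^{2j-1}}{(2j-1)!!}.$$
Let $Q_\kappa$ give a partition of $\{1,\dots,m\}$ with block sizes $m_1,\dots,m_k$ the probability
$$Q_\kappa(m_1,\dots,m_k)=\int_{(0,\infty)^k}e^{-\kappa t-t^2/2}\prod_{j=1}^k\psi_{m_j}(t_j)\,dt_1\cdots dt_k,\qquad t=\sum_jt_j. \tag{1}$$
This law is exchangeable. At $\kappa=0$, the Dirichlet integral gives $2^{m-k}\prod_j(m_j-1)!/(2m-1)!!$, which is the traditional CRP with scaling parameter $1/2$.

The parameter $\kappa$ measures the rate at which short cycles form. For a given model, set
$$\nu=\Big(\sum_x\pi_x^2\Big)^{-1/2},\qquad \kappa_n=\nu\sum_x\pi_x\sum_{k\ge1}\big(P^k(x,x)-\pi_x\big).$$

**Theorem 3.** *Fix $m$ and consider a sequence of models with $n\to\infty$. In each, choose any $m$ distinct customers.*

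*(a) Suppose these are grid models of a fixed dimension $d\ge2$, with arbitrary $f_n$ and $\alpha_n$, and that $\liminf M>0$. Then $\kappa_n$ is bounded. Along any subsequence with $\kappa_n\to\kappa$, we have $\kappa\ge0$, and the partition of the chosen customers converges in law to $Q_\kappa$.*

*(b) Suppose instead that the distances are symmetric, that all $f(d_{xy})$ lie between two fixed positive constants, and that $\alpha_n=o(\sqrt n)$. Then the partition converges in law to the traditional CRP with scaling parameter $1/2$.*

Every $Q_\kappa$ is obtained from $f\equiv1$ and $\alpha=1+\kappa\sqrt n$. So each limit in (a) is also the limit of a model that ignores the distances. In the complementary case $M\to0$, randomly chosen customers sit alone with probability tending to one.

Part (b) covers the exponential and logistic decays with fixed parameters on any bounded space. Under these models, any two customers share a table with probability tending to $2/3$, whatever their distance and whatever the fixed value of $\alpha$.

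## 5 Discussion

We have shown that, in two or more dimensions, a spatial ddCRP must choose between large tables and localized tables. It remains a reasonable prior for small patches. Large regions call for additional structure, such as the hierarchy of Ghosh et al. (2011).

Our results concern the prior. Theorem 3 carries over to the posterior when a fixed number of customers are observed. When all customers are observed, the likelihood can select partitions that are very rare under the prior, and the distances may then matter. Also, the planar rate $1/\log n$ is slow, so some contrast will survive at practical image sizes.

We have proved the sharp rates only for grids. For irregular locations, Theorem 1 reduces the question to estimates on the link walk. Sequential distances are not symmetric and fall outside our analysis.

## Appendix A. Bounds for symmetric distances

For a path or directed cycle $\omega$, let $P(\omega)$ be the product of its transition probabilities. If $\omega$ runs from $x$ to $y$ and $\bar\omega$ is its reversal, then $\pi_xP(\omega)=\pi_yP(\bar\omega)$.

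The *orbit* of $x$ is the sequence $x,c_x,c_{c_x},\dots$. Up to its first repeat, it has the law of the walk started at $x$.

Call $z$ a *meeting point* of $x$ and $y$ if both orbits reach $z$ and their paths to $z$ have only $z$ in common. Customers at different tables have no meeting point. Customers at the same table have one or two. Indeed, if their orbits enter the cycle at the same place, the point where they merge is the only meeting point. Otherwise the meeting points are the two entry points.

### A.1 A correlation inequality

For $x\ne y$, let $A(x,y)=\sum P(\zeta)P(\omega)$. The sum is over directed cycles $\zeta$ through $x$ and simple paths $\omega$ from $x$ to $y$ that meet $\zeta$ only at $x$. Let $B(x,y)$ be the probability that $x$ and $y$ lie on the same cycle of links, and put
$$H(x,y)=A(x,y)+A(y,x)+B(x,y).$$

**Proposition 1.** *If $\phi=h-Ph$, then*
$$\mathbb E\sum_T\Big(\sum_{x\in T}\pi_x\phi(x)\Big)^2\le\frac12\sum_{x\ne y}\pi_x\pi_yH(x,y)\,(h(x)-h(y))^2. \tag{2}$$

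*Proof.* Give the tables independent fair signs, and let $g_x$ be the sign of the table of $x$. Put $\xi=g-Pg$. By reversibility, the left side of (2) is $\mathbb E\langle\phi,g\rangle_\pi^2=\mathbb E\langle h,\xi\rangle_\pi^2$. Since $\sum_y\pi_y\xi_y=0$, this equals
$$-\frac12\sum_{x\ne y}\pi_x\pi_y\,\mathbb E[\xi_x\xi_y]\,(h(x)-h(y))^2 .$$
It therefore suffices to show that $\mathbb E[\xi_x\xi_y]\ge-H(x,y)$.

Condition on all links other than $c_x$ and $c_y$, and write $\mathbb E'$ for the conditional expectation. These links form two trees $D_x$ and $D_y$, rooted at $x$ and $y$, together with components $T_1,T_2,\dots$ that contain cycles. Let $\epsilon_k$ be the sign of the table containing $T_k$. The $\epsilon_k$ are independent fair signs. Put
$$a=P(x,D_x),\quad b=P(x,D_y),\quad p_k=P(x,T_k),$$
$$a'=P(y,D_y),\quad b'=P(y,D_x),\quad q_k=P(y,T_k).$$
Then
$$\xi_x=(1-a)g_x-bg_y-\sum_kp_k\epsilon_k,\qquad \xi_y=(1-a')g_y-b'g_x-\sum_kq_k\epsilon_k .$$
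Considering where the two remaining links land gives
$$\mathbb E'[g_xg_y]=b+b'-bb'+p\cdot q,\qquad \mathbb E'[g_x\epsilon_k]=p_k+bq_k,\qquad \mathbb E'[g_y\epsilon_k]=q_k+b'p_k .$$
Multiplying out,
$$\begin{aligned}\mathbb E'[\xi_x\xi_y]={}&-(ab+a'b'+bb')+(aa'+3bb')\,p\cdot q\\&+ab(a'+|q|^2)+a'b'(a+|p|^2)\\&+bb'(a+a'-aa'+b+b'-bb').\end{aligned}$$
Every term after the first is nonnegative.

It remains to average the first term. The product $bb'$ is the conditional probability that $x$ and $y$ lie on one cycle, so $\mathbb E[bb']=B(x,y)$. Also
$$\mathbb E[ab]=\sum_{v,v'}P(x,v)P(x,v')\,\mathbb P(v\in D_x,\ v'\in D_y).$$
The last event requires disjoint link paths from $v$ to $x$ and from $v'$ to $y$. Summing over these paths gives $\mathbb E[ab]=A(x,y)$. Likewise $\mathbb E[a'b']=A(y,x)$. ∎

The next proposition shows that the total weight in (2) does not grow with the lengths of the paths.

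**Proposition 2.** *For every customer $x$,*
$$\sum_{y\ne x}\pi_yA(y,x)\le\pi_x,\qquad\sum_{y\ne x}\pi_yB(x,y)\le2\pi_x .$$

*Proof.* Reverse the path in the definition of $A(y,x)$. This shows that $\pi_yA(y,x)/\pi_x$ is the probability that the orbit of $x$ enters its cycle at $y$. These probabilities sum to at most one.

Next, reverse the arc from $y$ to $x$ of a cycle through both customers. This gives
$$\pi_yB(x,y)=\pi_x\sum P(\omega)P(\omega'),$$
where the sum is over ordered pairs of simple paths from $x$ to $y$ with disjoint interiors. Draw all the links, together with an independent copy $c'_x$ of $c_x$. The sum is the probability that the links trace such a pair, with $\omega$ starting along $c_x$ and $\omega'$ along $c'_x$. On this event, $y$ is a meeting point of the customers $c_x$ and $c'_x$. There are at most two meeting points, so the sum over $y$ is at most two. ∎

*Proof of Theorem 1(a).* Proposition 2 gives $\sum_{x\ne y}\pi_x\pi_yH(x,y)\le4\sum_x\pi_x^2$. Insert this in (2). ∎

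### A.2 The length of an orbit

In this subsection we assume $W_x\le RW_y$ for all $x,y$. The positive constants $c,C$ depend only on $R$.

By the spectral decomposition, $P^{2j}(x,x)$ is non-increasing in $j$, and is at least both $\pi_x$ and $P^{2j+1}(x,x)$. With $k'=2\lfloor k/2\rfloor$, Cauchy–Schwarz gives
$$P^k(x,y)\le C\big(P^{k'}(x,x)P^{k'}(y,y)\big)^{1/2}.$$
Hence, for $t\ge2$,
$$\sum_{k=2}^tP^k(x,y)\le Cu(t),\qquad u(2t)\le4u(t),\qquad \sum_yP(x,y)^2\le Cu(2). \tag{3}$$
The middle inequality and the definition of $\tau$ imply
$$1\le\tau u(\tau)\le C. \tag{4}$$

Let $J_t$ be the number of pairs $0\le s<s'\le t$ with $X_s=X_{s'}$.

**Proposition 3.** *Let $t\ge2$ and $u=u(t)$. From any starting point,*
$$\mathbb EJ_t\le tu,\qquad \mathbb E[J_t(J_t-1)]\le Ctu(\sqrt u+tu).$$

*Proof.* The first bound is the Markov property. For the second, put $G=P+\dots+P^t$ and classify two distinct pairs by how their time intervals are arranged. By (3), $G^2(x,x)\le2t\,u(2t)\le Ctu$.

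- Disjoint intervals contribute at most $2(tu)^2$.
- Intervals sharing an endpoint contribute at most $6tu^2$.
- Strictly nested intervals contribute at most $2t\max_x\sum_yG(x,y)G(y,y)G(y,x)\le C(tu)^2$.
- Crossing intervals contribute at most $2t\max_x\sum_yG(x,y)^2G(y,x)\le Ct\max_x\sum_yG(x,y)^3$.

For the last sum, write $G=P+G'$. By (3), the entries of $G'$ are at most $Cu$, and
$$\sum_yG(x,y)^3\le4\sum_yP(x,y)^3+Cu\sum_yG(x,y)^2\le Cu^{3/2}+Ctu^2 .$$
Adding the four contributions proves the claim. ∎

Let $\mathcal S_k$ be the event that $X_0,\dots,X_k$ are distinct.

**Proposition 4.** *In an $R$-regular model, the following hold for all $x$ and $y$.*

1. *$\mathbb P_x(\mathcal S_k)\le Ce^{-ck/\tau}$ for all $k$, and $\mathbb P_x(\mathcal S_k)\ge1/2$ for $k\le c\tau$.*
2. *The probability that $x$ lies on a cycle of links is at most $C/\tau$.*
3. *$K(x,y)\asymp\sum_{k\ge0}(k+1)\,\mathbb P_x(\mathcal S_k,\ X_k=y)$.*

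*Proof.* (1) Regularity gives $\mathbb E_xJ_{2\tau}\ge\tau\min_zU_\tau(z)\ge1/R$. Proposition 3 and (4) give $\mathbb E_xJ_{2\tau}^2\le C$. So $\mathbb P_x(J_{2\tau}>0)\ge c$ for every $x$, and the Markov property gives the upper bound. For $k\le\tau$, we have $1-\mathbb P_x(\mathcal S_k)\le ku(\tau)\le Ck/\tau$, which gives the lower bound.

(2) The probability equals $\sum_{k\ge1}\mathbb P_x(\mathcal S_{k-1},X_k=x)$. The terms with $k\le2\tau$ sum to at most $u(2\tau)$. For $j\ge1$, the terms with $(j+1)\tau<k\le(j+2)\tau$ sum to at most
$$\mathbb P_x(\mathcal S_{j\tau})\max_z\sum_{i=\tau+1}^{2\tau}P^i(z,x)\le Ce^{-cj}u(2\tau).$$
Sum over $j$ and use (3) and (4).

(3) The expected number of meeting points of $x$ and $y$ lies between $K(x,y)$ and $2K(x,y)$. It equals $\sum P(\omega)P(\omega')$, summed over simple paths from $x$ and from $y$ that have only their final point in common. Joining $\omega$ to $\bar\omega'$ is a bijection onto simple paths from $x$ to $y$ with one marked vertex. It changes each weight by a factor between $1/R$ and $R$. ∎

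*Proof of Theorem 1(b).* Parts 1 and 3 of Proposition 4 give $\sum_yK(x,y)\asymp\tau^2$. This proves the statements on table sizes and on $M$. It also gives $S\le C\tau^2/n$, since the largest eigenvalue of $K$ is at most its largest row sum.

By parts 1 and 2,
$$\sum_{y\ne x}A(x,y)\le\mathbb P(x\text{ lies on a cycle})\sum_k\mathbb P_x(\mathcal S_k)\le C .$$
Together with Proposition 2, this gives $\sum_{y\ne x}\pi_yH(x,y)\le C/n$. As $H$ is symmetric, the right side of (2) is at most $C\|h\|_\pi^2/n$.

Now suppose $\gamma>0$, and let $\phi_0$ be admissible in the definition of $S$. The function $\phi(x)=\phi_0(x)/(n\pi_x)$ has $\pi$-mean zero and $\|\phi\|_\pi\le C$. So $\phi=h-Ph$ for some $h$ with $\|h\|_\pi\le C/\gamma$. Hence $S\le C/(n\gamma^2)$. ∎

## Appendix B. The grid model

Constants now depend only on $d$. We first remove the boundary by comparing the link walk with a walk on a torus.

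### B.1 Comparison with a torus

Let $\mathbb T=(\mathbb Z/2L\mathbb Z)^d$, and let $\|z\|$ be the norm of a shortest representative of $z$. Put $\bar w(0)=\alpha$, $\bar w(z)=f(\|z\|)$ for $z\ne0$, and $\bar W=\sum_z\bar w(z)$. The torus walk has steps $Z$ with law $\bar w/\bar W$. Let $\bar p_k$ be its $k$-step return probability and $\bar\gamma$ its spectral gap, and put $\sigma^2=\mathbb E\|Z\|^2$.

**Proposition 5.** *The grid model is $R$-regular, with $R$ depending only on $d$. Moreover, $W_x\asymp\bar W$, $\gamma\ge c\bar\gamma$, and $u(t)\asymp\sum_{k=1}^t\bar p_k$ for $t\ge2$.*

*Proof.* The reflections $x_i\mapsto1-x_i$ generate a group of $2^d$ maps $\rho$ of $\mathbb T$, and the images of $V$ tile $\mathbb T$. For $x,y\in V$, define
$$\tilde w_{xy}=\sum_\rho\bar w(x-\rho y).$$
This matrix is symmetric, with row sums $\bar W$. Reflecting $y$ does not bring it closer to $x$ in any coordinate. Therefore the columns $w_x$ and $\tilde w_x$ satisfy, entrywise,
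$$w_x\le\tilde w_x\le2^d\big(w_x+f(1)\delta_x\big), \tag{5}$$
where $\delta_x$ is the unit vector at $x$. Since $W_x\ge f(1)$, we obtain $W_x\le\bar W\le2^{d+1}W_x$.

By (5), the Dirichlet forms of $w$ and $\tilde w$ are comparable. The eigenfunctions of $\tilde P=\tilde w/\bar W$ lift to the torus. So the variational formula for the gap gives $\gamma\ge c\bar\gamma$. Also, $\tilde P^k(x,x)$ is the probability that the torus walk goes from $x$ to one of its images, whence
$$\bar p_k\le\tilde P^k(x,x)\le2^d\bar p_{2\lfloor k/2\rfloor}. \tag{6}$$

Fix $t\ge2$ and put $\beta=1-1/t$. Let $\Phi=\operatorname{diag}(W_x)-\beta w$ and $\tilde\Phi=\bar WI-\beta\tilde w$. We have
$$v^\top\Phi v=(1-\beta)\sum_xW_xv_x^2+\frac\beta2\sum_{x,y}w_{xy}(v_x-v_y)^2,$$
and similarly for $\tilde\Phi$. Thus $\Phi\asymp\tilde\Phi$ as quadratic forms, and the same holds for their inverses.

Put $\|v\|_*^2=v^\top\tilde\Phi^{-1}v$. This norm is monotone on nonnegative vectors, because $\tilde\Phi^{-1}$ has nonnegative entries. By (6),
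$$\|\delta_x\|_*^2=\bar W^{-1}\sum_{k\ge0}\beta^k\tilde P^k(x,x)$$
has the same order for all $x$. If $x'$ is a grid neighbor of $x$, it follows that $f(1)\|\delta_x\|_*\le Cf(1)\|\delta_{x'}\|_*\le C\|w_x\|_*$. Then (5) gives $\|w_x\|_*\asymp\|\tilde w_x\|_*$. Using (6) once more,
$$\sum_{k\ge2}\beta^{k-2}P^k(x,x)=\frac{w_x^\top\Phi^{-1}w_x}{W_x}\asymp\frac{\|\tilde w_x\|_*^2}{\bar W}=\sum_{k\ge2}\beta^{k-2}\tilde P^k(x,x)\asymp\sum_{k\ge2}\beta^{k-2}\bar p_k .$$

By the monotonicity of return probabilities noted in Appendix A.2, the first and last sums are comparable to the corresponding undiscounted sums over $2\le k\le t$. Finally, $P(x,x)=\alpha/W_x\asymp\bar p_1$. So $U_t(x)\asymp\sum_{k=1}^t\bar p_k$ for every $x$. ∎

**Proposition 6.** *For all $f$ and $\alpha$,*
$$\bar\gamma\ge c\sigma^2/L^2,\qquad\bar p_{2k}\ge c(1+k\sigma^2)^{-d/2}. \tag{7}$$
*For the window decay with $\alpha=1$ and $2d\le r\le L$, and for $k\ge1$,*
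$$\bar p_k\le C\big(r^{-d}k^{-d/2}+1/n\big). \tag{8}$$

*Proof.* The eigenvalues of the torus walk are $\lambda(\theta)=\mathbb E\cos(\theta\cdot Z)$, for $\theta\in(\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$. Let $\mathcal B_r$ be the ball of radius $r$ about $0$ in $\mathbb T$.

For $2d\le r\le dL$, this ball contains the cube $\{-j,\dots,j\}^d$ with $j=\lfloor r/2d\rfloor$. The cube holds a fraction at least $c$ of the points of the ball. The average of $\cos(\theta\cdot z)$ over the cube is
$$\prod_{i=1}^d\frac{\sin((2j+1)\theta_i/2)}{(2j+1)\sin(\theta_i/2)},$$
whose absolute value is at most $1-c\min(1,j^2|\theta|^2)$. Hence
$$\Big|\frac1{|\mathcal B_r|}\sum_{z\in\mathcal B_r}\cos(\theta\cdot z)\Big|\le1-c\min(1,r^2|\theta|^2). \tag{9}$$
For $\theta\ne0$, this implies
$$\sum_{z\in\mathcal B_r}(1-\cos\theta\cdot z)\ge cL^{-2}\sum_{z\in\mathcal B_r}\|z\|^2 .$$
The same inequality holds for $1\le r<2d$, since the ball then has boundedly many points and contains the unit vectors. Away from the origin, $\bar w=\sum_r\mu_r1_{\mathcal B_r}$ for finitely many radii $1\le r\le dL$ and weights $\mu_r\ge0$. Summing over $r$ gives the bound on $\bar\gamma$.

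Lift the steps symmetrically to $\mathbb Z^d$. By Chebyshev's inequality, after $k$ steps the walk lies with probability at least $1/2$ in a set of at most $C(1+k\sigma^2)^{d/2}$ points. Since $\bar p_{2k}$ is the sum of the squares of the $k$-step probabilities, Cauchy–Schwarz gives the second bound in (7).

For the window, $Z$ is uniform on $\mathcal B_r$, so $\bar p_1=\bar p_2\le Cr^{-d}$ and (9) bounds $|\lambda(\theta)|$. For $k\ge2$, split the sum $\bar p_k=(2L)^{-d}\sum_\theta\lambda(\theta)^k$ at $|\theta|=1/r$. The low frequencies contribute at most
$$(2L)^{-d}\sum_\theta e^{-ckr^2|\theta|^2}\le C(1/n+r^{-d}k^{-d/2}).$$
The others contribute at most $e^{-c(k-2)}\bar p_2$. This proves (8). ∎

### B.2 The largest contrast

We first show that a long orbit forces a large spectral gap.

**Proposition 7.** *Let $d\ge2$. For all $f$ and $\alpha$, either $\tau\le C$, or*
$$\gamma^{-1}\tau\log\tau\le CL^2\quad(d=2),\qquad \gamma^{-1}\tau^{2/d}\le CL^2\quad(d\ge3). \tag{10}$$

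*Proof.* By (4), Proposition 5 and (7),
$$\frac C\tau\ge u(\tau)\ge c\sum_{1\le k\le\tau/2}(1+k\sigma^2)^{-d/2}.$$
If $\sigma\le1$, this gives $\tau\le C$. Otherwise it gives $\tau\log\tau\le C\sigma^2$ for $d=2$, and $\tau\le C\sigma^d$ for $d\ge3$. Now use $\sigma^2\le CL^2\gamma$. ∎

For the matching lower bound, put
$$\tau_r=\begin{cases}r^{2/3}&d=1,\\ r^2/\log r&d=2,\\ r^d&d\ge3.\end{cases}$$

**Proposition 8.** *For the window decay with $\alpha=1$ and $2d\le r\le L$,*
$$\tau\asymp\min(\sqrt n,\tau_r),\qquad S\ge\frac{\tau^2}n\Big(c-C\frac{r\sqrt\tau}L\Big). \tag{11}$$

*Proof.* Combining Propositions 5 and 6 with $\bar p_{2k}\ge(2L)^{-d}$ gives
$$u(t)\asymp r^{-d}\sum_{k=1}^tk^{-d/2}+\frac tn .$$
Solving $tu(t)\asymp1$ gives the first claim.

For the second, take $\phi(x)=(x_1-(L+1)/2)/L$. Then $\sum_x\phi(x)=0$ and $n/16\le\sum_x\phi(x)^2\le n$. Therefore
$$n^2S\ge\sum_x\phi(x)^2\sum_yK(x,y)-\frac12\sum_{x,y}K(x,y)(\phi(x)-\phi(y))^2 .$$
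The first term is at least $cn\tau^2$ by Theorem 1(b). By Proposition 4, the second is at most
$$Cn\sum_k(k+1)\,\mathbb E_\pi\big[1_{\mathcal S_k}(\phi(X_k)-\phi(X_0))^2\big].$$

The expectation is at most $Ce^{-ck/\tau}$. It is also at most $kr^2/L^2$. Indeed, $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$, so the mean square increment over $k$ stationary steps is at most $k$ times that over one step (Ball, 1992). Taking the geometric mean of the two bounds and summing over $k$ gives $Cn\tau^2\,r\sqrt\tau/L$. ∎

*Proof of Theorem 2.* For $d=1$, the upper bound $S\le1$ is trivial. For $d\ge2$, put $\mu=\min(\tau,\gamma^{-1})$. Proposition 7 gives $\mu^2\log\mu\le Cn$ when $d=2$, and $\mu^{1+2/d}\le Cn^{2/d}$ when $d\ge3$. Hence $\mu^2\le Cn/\log n$ and $\mu^2\le Cn^{4/(d+2)}$, respectively. Theorem 1(b) now gives the upper bounds.

For the lower bounds, let $r_*$ be $L^{3/4}$, $(L^2\log L)^{1/4}$ or $L^{2/(d+2)}$, according as $d=1$, $d=2$ or $d\ge3$. In each case $r_*^2\tau_{r_*}\asymp L^2$ and $\tau_{r_*}\le C\sqrt n$. Moreover, $\tau_{r_*}^2/n$ has the order stated in the theorem.

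Take $r=\varepsilon r_*$. For large $L$, we have $r\sqrt\tau/L\le C\varepsilon$ and $\tau\ge c(\varepsilon)\tau_{r_*}$. Fixing $\varepsilon$ small enough, (11) gives $S\ge c\tau_{r_*}^2/n$. For the remaining bounded values of $L$, the window of radius less than one gives $S=1/n\ge c$. ∎

## Appendix C. Marginal limits

We prove a general limit theorem and then check its hypotheses. Put $\lambda_*=\max(\lambda_2,|\lambda_n|)$. Constants may now depend on the sequence of models and on $m$, but not on $n$.

**Proposition 9.** *Suppose that, along a sequence of models with symmetric distances and $n\to\infty$,*
$$W_x\le CW_y\ \text{ for all }x,y,\qquad u(\lceil\sqrt n\rceil)\le C/\sqrt n,\qquad\eta:=\sqrt n\,(1-\lambda_*)\to\infty .$$
*Then $\kappa_n$ is bounded and $\liminf\kappa_n\ge0$. If $\kappa_n\to\kappa$, the partition of any $m$ distinct customers $x_1,\dots,x_m$ converges in law to $Q_\kappa$.*

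*Proof.* Set
$$\ell=4\lceil\sqrt n\,\eta^{-2/3}\rceil,\qquad b=\lceil\sqrt n\,\eta^{-1/3}\rceil,$$
so that $\ell=o(b)$ and $b=o(\sqrt n)$. Note that $\nu\asymp\sqrt n$.

*Mixing.* Let $\Delta_j=\max_{x,y}|P^j(x,y)/\pi_y-1|$. Monotonicity of the even return probabilities gives $P^{\ell/2}(x,x)\le4u(\ell)/\ell$. The spectral decomposition then gives
$$\Delta_j\le C\eta^{2/3}\lambda_*^{j/2}\qquad(j\ge\ell).$$
Since $\lambda_*^{\ell/2}\le e^{-2\eta^{1/3}}$, we have $\eta^{1/3}\sup_{j\ge\ell}\Delta_j\to0$ and $\sum_{j>\ell}\Delta_j=o(\sqrt n)$. It follows that
$$\kappa_n=\nu\sum_x\pi_xU_\ell(x)+o(1). \tag{12}$$
This proves the first assertion. From now on, assume $\kappa_n\to\kappa$.

*Blocks.* Fix a horizon $t_0$. Run independent walks from $x_1,\dots,x_m$, each for $t_0\nu+O(b)$ steps. Divide each time axis into alternating *gaps* of $\ell$ times and *blocks* of $b$ times, beginning with a gap. There are $N=O(\nu/b)=O(\eta^{1/3})$ blocks in all.

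A *coincidence* is a pair of visits to the same customer, by one walk or by two. Coincidences that involve a gap time are of three kinds.

- Those within one walk, at lag at most $\ell$, have expected number $O(N\ell\,u(\ell))=O(\ell/b)$.
- Those between two initial gaps have expected number at most $C\max_{i\ne j}\sum_{k=1}^{2\ell}(k+1)P^k(x_i,x_j)$, by reversibility. By (3), this is $O(\sqrt{u(2)}+\ell u(2\ell))=o(1)$.
- Each of the remaining $O(N\ell\nu)$ pairs of times coincides with probability $O(1/n)$, by the mixing bound. Their expected number is $O(\ell/b)$.

So, with probability tending to one, there are no such coincidences. By the mixing bound, we may also couple the blocks with independent stationary segments, with error probability $o(1)$.

*Coincidences among blocks.* Let $I_i$ indicate that stationary block $i$ repeats a customer. By (12), its expected number of coincidences is
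$$\sum_{k=1}^{b-1}(b-k)\sum_x\pi_xP^k(x,x)=(\kappa+o(1))\,\frac b\nu .$$
By Proposition 3, the second factorial moment of this number is $o(b/\nu)$. Thus $\mathbb EI_i=(\kappa+o(1))b/\nu$.

Let $I_{ij}$ indicate that blocks $i$ and $j$ meet. The expected number of coincidences between them is exactly $b^2/\nu^2$. Given one at a customer $x$, reversibility bounds the expected number of others by
$$C\sum_{k=1}^{2b}kP^k(x,x)\le Cb\,u(2b)=o(1).$$
Thus $\mathbb EI_{ij}=(1+o(1))b^2/\nu^2$. Moreover, $\mathbb E[I_{ij}\mid\text{block }i]\le Cb^2/n$, whatever the path in block $i$.

*Poisson approximation.* We use Theorem 2 of Arratia, Goldstein and Gordon (1989). Suppose each indicator $I_e$ in a finite family is independent of the collection of indicators outside a neighborhood $\mathcal N_e\ni e$. Then the total variation distance from the family to independent Poisson variables with the same means is at most
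$$4\sum_e\sum_{e'\in\mathcal N_e}\mathbb EI_e\,\mathbb EI_{e'}+4\sum_e\sum_{e'\in\mathcal N_e\setminus\{e\}}\mathbb E[I_eI_{e'}] .$$
Call two of our indicators neighbors if they share a block. Both sums are then
$$O\big(Nb^2/\nu^2+N^2b^3/\nu^3+N^3b^4/\nu^4\big)=O(b/\nu)=o(1).$$

In particular, with probability tending to one, no block takes part in two of these events. After dividing time by $\nu$, the events converge to two independent Poisson processes. One has rate $\kappa$ along each walk and marks short cycles. The other has unit rate on unordered pairs of times and marks all other coincidences.

*Reading off the tables.* Process the walks in order. Stop each one when it first reaches its own past or the retained part of an earlier walk, and retain its path up to that time. Each link is drawn at most once, so the retained paths have the law of the ddCRP links reached from $x_1,\dots,x_m$. A walk that stops on its own past opens a new table. Otherwise it joins the table that it hits.

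When no block takes part in two events, these outcomes are determined by the events and their order. They are therefore an almost surely continuous function of the limiting Poisson points.

In the limit, a walk that has run for time $s$ opens a new table at rate $\kappa+s$. It joins an existing table at a rate equal to the total retained length of that table. The probability that some walk runs past $t_0$ is at most $me^{-t_0^2/2}$, so we may let $t_0\to\infty$.

If the walks stop at times $s_1,\dots,s_m$ with sum $t$, their survival factors multiply to
$$\exp\Big(-\sum_i\Big(\kappa s_i+\frac{s_i^2}2+s_i\sum_{j<i}s_j\Big)\Big)=e^{-\kappa t-t^2/2}.$$
The stopping rates factor over the tables. For a table with $j$ chosen customers and total length $s$, integrating its rates over the intermediate lengths gives a function $\psi_j(s)$ with
$$\psi_1(s)=\kappa+s,\qquad\psi_{j+1}(s)=\int_0^sv\,\psi_j(v)\,dv .$$
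These are the functions of Section 4, so the limiting law is (1). ∎

*Proof of Theorem 3(a).* Proposition 5 gives the first hypothesis of Proposition 9. By Theorem 1(b), $\liminf M>0$ implies $\tau\ge c\sqrt n$. Then (3) and (4) give the second hypothesis. By (10),
$$\gamma^{-1}\le C\sqrt n/\log n\quad(d=2),\qquad\gamma^{-1}\le Cn^{1/d}\quad(d\ge3).$$
So $\sqrt n\,\gamma\to\infty$, and it remains to bound $\lambda_n$ away from $-1$. We use
$$1+\lambda_n=\min_{v\ne0}\frac{\frac12\sum_{x,y}w_{xy}(v_x+v_y)^2}{\sum_xW_xv_x^2}$$
and the decomposition $\bar w=\sum_r\mu_r1_{\mathcal B_r}$ from Proposition 6.

For $r\ge4d$, partition the grid into boxes with side lengths between $j$ and $2j$, where $j=\lfloor r/2d\rfloor$. Each box has diameter at most $r$ and contains $k\ge\max(4,c|\mathcal B_r|)$ points. Within a box,
$$\sum_{x\ne y}(v_x+v_y)^2=(2k-4)\sum_xv_x^2+2\Big(\sum_xv_x\Big)^2\ge k\sum_xv_x^2 .$$
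Consequently
$$1+\lambda_n\ge\frac c{\bar W}\sum_{r\ge4d}\mu_r|\mathcal B_r|\ge c\Big(1-\frac{\alpha+Cf(1)}{\bar W}\Big).$$
By (3), the last fraction is at most $C\sqrt{u(2)}$, which tends to zero. Proposition 9 therefore applies. ∎

*Proof of Theorem 3(b).* Here $W_x\asymp n$ and $P(x,y)\asymp1/n$ for $x\ne y$. Thus $P^2(x,y)\ge c/n$ for all $x,y$, which implies $\lambda_*\le1-c$. Also
$$P^k(x,x)\le\frac{C\alpha_n}nP^{k-1}(x,x)+\frac Cn,$$
so $u(t)\le C(\alpha_n+t)/n$. The hypotheses of Proposition 9 hold, and (12) gives $\kappa_n\to0$. The limit is $Q_0$, the traditional CRP with scaling parameter $1/2$. ∎
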